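# Decentralized Random Linear Coding Placement over a Fixed Field Has Unbounded Load Under Any Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded caching uses the storage of end users to lower the load of a shared link. If every user stores a fraction $\gamma$ of the library, the load can be kept below $1/\gamma$ for any number of users and files, even when the caches are filled independently. Ma and Tuninetti recently proposed to fill the caches with uniformly random linear combinations of the symbols of each file, and found that this improves on decentralized uncoded placement in small systems. This paper shows that the comparison is reversed in large systems. Fix a finite field and $\gamma\in(0,1)$, and let the file length tend to infinity. Then the worst-case load with $K$ users and $N$ files grows without bound with $r=\min(N,K)$, for every delivery scheme, linear or not. For $\gamma<1/2$ it is $\Omega(\log r/\log\log r)$. The same holds when the random combinations involve $m$ files at a time, for any $m$, provided that $K\ge N^8$. The proof rests on the polynomial Freiman–Ruzsa theorem.

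## I. Introduction

In the coded caching model of Maddah-Ali and Niesen [1], a server with $N$ files is connected to $K$ users by a shared link. In the placement phase, each user stores a fraction $\gamma$ of the library before the demands are known. In the delivery phase, one broadcast must satisfy all the demands. The main finding of [1] is that a load of at most $(1-\gamma)/\gamma$ files suffices, however large $N$ and $K$ are.

This bound needs no coordination among the caches. It holds when each user stores a random subset of the symbols of the library [2]. The exact load of this decentralized uncoded placement was found in [3], and it is within a factor 2.00884 of the optimum over all placements [4]. Encoding the files with a Maximum Distance Separable (MDS) code before sampling can lower the load [5], [6]. When the number of active users is known but their identity is not, structured coded placements reach the centralized load of [3], as shown in [7], [8].

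Ma and Tuninetti [9] proposed a coded placement that needs neither a common code nor the number of users. In their $m$-LinP placement, each user stores uniformly random linear combinations of the symbols of $m$ files at a time. For $m=1$ they give achievable and converse bounds, which meet for $K\le3$ and for very small or very large caches. They leave the case $m\ge2$ open. For fixed $\gamma\le1/2$, their achievable load is linear in $\min(N,K)$, while their converse bounds stay below a constant. Thus [9] does not decide whether random linear placement keeps the load bounded, which is the main benefit of coded caching.

Earlier work gives reasons to think that a better delivery might keep it bounded. Yao and Jafar [10] showed that generic linear side information allows a broadcast cost that does not grow with the number of users, if the dimensions are fixed and the field size tends to infinity. Their scheme is not linear over the field of the data. In index coding, nonlinear schemes can beat linear ones by a polynomial factor [11]. A converse restricted to linear delivery would therefore not settle the question.

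### A. Contributions

We settle the question in the model of [9], where the field is fixed and the file length tends to infinity. No restriction is placed on the encoder or the decoders. For every fixed field and every fixed $\gamma\in(0,1)$, Theorem 1 shows the following.

- The load of $1$-LinP tends to infinity with $r=\min(N,K)$. It is at least a constant times a power of $\log r/\log\log r$, and the power is one for $\gamma<1/2$.
- The same bound holds for every $m$-LinP when $K\ge N^8$.

Hence none of these placements is within a constant factor of the optimal load. We do not determine the exact rate of growth.

The main external input is the polynomial Freiman–Ruzsa (PFR) theorem of Gowers, Green, Manners and Tao [12], [13]. The closest earlier use of it that we know is by Li and Zhong [14], who pass from subspaces to arbitrary sources in constructing linear condensers. Other borrowed ideas are credited where they are used.

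### B. Paper Outline

Section II describes the model and the known bounds. Section III gives an example, the main theorem, and two lemmas. Section IV proves the theorem from the lemmas, which are proved in Sections V and VI. Section VII concludes.

### C. Notation Convention

- $[n]=\{1,\dots,n\}$ and $[x]^+=\max(x,0)$.
- The field is $\mathbb F_q$ with $q=p^s$ and $p$ prime. Logarithms and entropies are in base $p$.
- The density of $\mathcal C$ in a nonempty set $\mathcal U$ is $\operatorname{den}(\mathcal C\mid\mathcal U)=|\mathcal C\cap\mathcal U|/|\mathcal U|$. We omit $\mathcal U$ when it is the whole space.
- A *subgroup* is an additive subgroup, that is, an $\mathbb F_p$-subspace. A set is *invariant* under a subgroup if it is a union of cosets of that subgroup.
- The symbol $\perp$ denotes the annihilator between a vector space and its dual.

## II. Problem Formulation

We use the decentralized system of [9].

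- The server has $N$ independent files $F_1,\dots,F_N$, each uniform on $\mathbb F_q^B$. The library is thus uniform on $\mathcal V=\mathbb F_q^{NB}$.
- *Placement Phase:* user $k\in[K]$ stores the values $Z_k$ of at most $\gamma NB$ linear forms of the library. The lists of forms of different users are independent and identically distributed.
- *Delivery Phase:* user $k$ demands a file $F_{d_k}$, and the server broadcasts a message of at most $RB$ symbols.
- *Decoding:* user $k$ estimates $F_{d_k}$ from the message and $Z_k$. The encoder and the decoders are arbitrary functions, which may depend on the demands and on the forms of all users.
- *Performance:* given the forms, $R^\star$ is the least $R$ for which, for every demand vector, there is a delivery under which all users are correct with probability at least $1/2$. The expected worst-case load is $\Delta_K(\gamma)=\limsup_{B\to\infty}\mathbb E R^\star$.

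The model of [9] requires an arbitrarily small error probability and also allows demands for linear combinations of files. Both features can only increase the load, so our converse applies to that model.

**Definition 1 ($m$-LinP [9]).** Let $m\in[N]$. For each $m$-subset $\mathcal M\subseteq[N]$, each user stores $\lfloor\gamma NB/\binom Nm\rfloor$ independent, uniformly random linear forms in the symbols of the files in $\mathcal M$. The resulting load is denoted by $\Delta_K^{(\mathfrak L_m)}(\gamma)$.

For $S\subseteq[N]$, let $\mathcal L_S$ be the space of forms that involve only the files in $S$. Then $\mathcal V_S=\mathcal L_S^\perp$ consists of the libraries in which these files are zero. Let $\mathcal E_k$ be the span of the forms of user $k$, and put
$$\mathcal E_k^S=\mathcal E_k+\mathcal L_S,\qquad \mathcal A_k^S=(\mathcal E_k^S)^\perp .$$
Adding an element of $\mathcal A_k^S$ to the library changes neither $Z_k$ nor the files in $S$. Throughout,
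$$a=1-\gamma,\qquad \ell=\lfloor1/a\rfloor .$$

### A. Decentralized Scheme with Uncoded Placement

With $r=\min(N,K)$, the load of decentralized uncoded placement is [3]
$$\frac{1-\gamma}{\gamma}\bigl(1-(1-\gamma)^r\bigr)<\frac1\gamma. \tag{1}$$

### B. Known Bounds with $1$-LinP Placement

For $1/K\le\gamma\le1/2$, the scheme of [9] has load $(1-\gamma)r(2K-r-1)/(2K-2)$. The first converse bound of [9] is $\sum_{t=1}^r[1-t\gamma]^+$, which is at most $1/(2\gamma)$. The second is at most $2+1/(2\gamma)$. A converse that is valid for all placements cannot exceed (1).

## III. Converse with $m$-LinP Placement

We begin with an example which shows that the limiting joint entropies of the files and caches do not force a large load. We then state the theorem.

### A. Example: The Same Entropies with a Bounded Load

*Placement Phase.* Cut each file into blocks of $b$ symbols. For each block $y$, each user stores $\mathbf E^Ty$, where $\mathbf E$ is a fresh uniformly random $b\times\lfloor\gamma b\rfloor$ matrix. Let $B\to\infty$ and then $b\to\infty$. Any $j$ users together hold a fraction $\min(j\gamma,1)$ of each file, exactly as under $1$-LinP.

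*Delivery Phase.* The *type* of a block is the list $(\mathbf E_1,\dots,\mathbf E_K)$ of the matrices applied to it. With high probability, adding $o(B)$ zero blocks gives all files the same number of blocks of every type. Number the blocks of each type within each file.

Fix $t=\lceil b/\lfloor\gamma b\rfloor\rceil$ matrices $\mathbf P_1,\dots,\mathbf P_t$ of size $b\times\lfloor\gamma b\rfloor$ whose columns together span $\mathbb F_q^b$. For each $i\in[t]$, each type $(\mathbf E_1,\dots,\mathbf E_K)$ and each index $v$, the server sends $y_1+\dots+y_K$. Here $y_k$ is the $v$-th block of $F_{d_k}$ of type $(\mathbf E_1,\dots,\mathbf E_k+\mathbf P_i,\dots,\mathbf E_K)$.

*Decoding.* User $k$ has $\mathbf E_k^Ty_j$ for all $j\ne k$, so it obtains $\mathbf E_k^Ty_k$. It also has $(\mathbf E_k+\mathbf P_i)^Ty_k$, so it obtains $\mathbf P_i^Ty_k$. This happens for every $i$ and every block of $F_{d_k}$.

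*Performance.* The load is $t$, which is at most $1+1/\gamma$ for large $b$, for all $N$ and $K$.

The matching of types is in the spirit of ergodic interference alignment [15], and the bounded load parallels [10].

### B. Main Result

**Theorem 1.** Fix a prime power $q$ and $\gamma\in(0,1)$, and let $\ell=\lfloor1/(1-\gamma)\rfloor$. There are constants $c>0$ and $N_0$, depending only on $q$ and $\gamma$, such that the function
$$\varphi(n)=c\left(\frac{\log n}{\log\log n}\right)^{2^{1-\ell}}$$
has the following properties.

1. If $\min(N,K)\ge N_0$, then $\Delta_K^{(\mathfrak L_1)}(\gamma)\ge\varphi(\min(N,K))$.
2. If $N\ge N_0$ and $K\ge N^8$, then $\Delta_K^{(\mathfrak L_m)}(\gamma)\ge\varphi(N)$ for every $m\in[N]$.

In both cases the bound holds for $R^\star$ with probability tending to one as $B\to\infty$.

For $\gamma<1/2$ we have $\ell=1$, so the exponent is one. For every fixed $\gamma$, the ratio between the load of $1$-LinP and the uncoded load (1) tends to infinity with $\min(N,K)$.

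### C. Preliminary Results

The first lemma contains all that we use about the random forms.

**Lemma 1.** There are $c_1,C_1>0$, depending only on $\gamma$, such that for all $N,K,m$ the following holds with probability tending to one as $B\to\infty$.

Let $|S|\le c_1N$, let $\mathcal J$ be a set of $\ell$ users, and let $u\ge0$. Let $U\subseteq\mathcal V_S$ be a subgroup that contains a subgroup of index at most $p^{uB}$ of $\sum_{j\in\mathcal J}\mathcal A_j^S$. Then there is $T\supseteq S$ with $|T\setminus S|\le C_1(u+1)$ such that, for all but at most $N^6$ users $k$, the subgroup $\mathcal V_T\cap(U+\mathcal A_k^S)$ has index at most $q^{2B/N}$ in $\mathcal V_T$.

The second lemma says that an excess of additive triples is explained by an affine subspace.

**Lemma 2.** There is $C_2\ge1$, depending only on $p$, with the following property. Let $0<\varepsilon\le1/2$, let $d\ge1$, and let $\mathcal X,\mathcal Y,\mathcal H\subseteq\mathbb F_p^n$. Let $\sigma$ be the largest density of $\mathcal H$ in an affine subspace of codimension at most $\varepsilon^{-C_2}d$. Then, for independent uniform $x,h\in\mathbb F_p^n$,
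$$\Pr[x\in\mathcal X,\ h\in\mathcal H,\ x+h\in\mathcal Y]\le16\,p^{\varepsilon d}\operatorname{den}(\mathcal X)\operatorname{den}(\mathcal Y)\,\sigma+p^{-d}.$$

*Remark 1.* Lemma 2 is an auxiliary statement of Bogolyubov type. The results of this kind in [16]–[18] have stronger conclusions, but their codimension grows at least quadratically in $d$. In our application both $d$ and $n$ are proportional to $B$, so the codimension must be linear in $d$. The loss $p^{\varepsilon d}$ is harmless.

## IV. Proof of Converse in Theorem 1

The idea is as follows. If the load is small, a dense set $\mathcal C$ of libraries shares one message. Decodability places $\mathcal C$ inside many sparse sets, each determined by one cache.

We intersect all these sets with their translates by a vector $h$ that one user cannot see, as in the differencing method of [19]. The density exponent of $\mathcal C$ then less than doubles. By Lemma 2, the exponents of the other users' sets essentially double, unless a subspace prevents it. The ratio of the two exponents cannot decrease forever, so subspaces must appear. Lemma 1 shows that they cannot appear $\ell$ times.

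### A. Configurations

A *slice* with *fixed set* $S$ is a coset of $\mathcal V_S$, that is, the set of libraries with prescribed values of the files in $S$. A *$w$-subslice* of a slice $\Sigma$ is obtained from $\Sigma$ by fixing at most $w$ further files.

**Definition 2.** A *$(j,\rho,\alpha,w,u)$-configuration* consists of a slice $\Sigma$ with fixed set $S$, disjoint sets of users $\mathcal J$ and $\mathcal K\ne\emptyset$ with $|\mathcal J|=j$, a subgroup $U\subseteq\mathcal V_S$, and sets $\mathcal Z_k\subseteq\Sigma$ for $k\in\mathcal K$, such that:

- (C1) $U$ contains a subgroup of index at most $p^{uB}$ of $\sum_{i\in\mathcal J}\mathcal A_i^S$;
- (C2) each $\mathcal Z_k$ is invariant under $U+\mathcal A_k^S$;
- (C3) each $\mathcal Z_k$ has density at most $p^{-\alpha B}$ in every $w$-subslice of $\Sigma$;
- (C4) $\bigcap_{k\in\mathcal K}\mathcal Z_k$ has density at least $p^{-\rho\alpha B}$ in $\Sigma$.

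We always take $\alpha,w>0$. Conditions (C3) and (C4) then force $\rho\ge1$. The next lemma is used to establish (C3).

**Lemma 3.** Let $\mathcal C$ be a nonempty subset of a slice $\Sigma$ with fixed set $S$. Suppose that $\operatorname{den}(\mathcal C\mid\Sigma')\le\kappa\operatorname{den}(\mathcal C\mid\Sigma)$ for every $w$-subslice $\Sigma'$. For $k\in\mathcal K\subseteq[K]$, let $U_k\subseteq\mathcal V_S$ be a subgroup with $\operatorname{den}(\mathcal C+U_k\mid\Sigma)\le\zeta$.

Then there are $U_k$-invariant sets $\mathcal Z_k\subseteq\Sigma$ that have density at most $2K\kappa\zeta$ in every $w$-subslice, and whose intersection contains at least half of $\mathcal C$.

*Proof.* For $x\in\Sigma$ let $f_k(x)=\operatorname{den}(\mathcal C\mid x+U_k)/\operatorname{den}(\mathcal C\mid\Sigma)$, and let $\mathcal Z_k=\{f_k\ge1/(2K\zeta)\}$.

The fraction of $\mathcal C$ outside $\mathcal Z_k$ equals the mean of $f_k\mathbf 1_{\Sigma\setminus\mathcal Z_k}$ over $\Sigma$. Since $f_k$ is supported on $\mathcal C+U_k$, this mean is at most $1/(2K)$. A union bound gives the claim on the intersection.

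The mean of $f_k$ over a $w$-subslice $\Sigma'$ is the average over $y\in U_k$ of $\operatorname{den}(\mathcal C\mid\Sigma'+y)/\operatorname{den}(\mathcal C\mid\Sigma)$, so it is at most $\kappa$. Markov's inequality gives the density bound. $\square$

### B. The Differencing Step

**Lemma 4.** Fix $N,K,q$ and parameters $(j,\rho,\alpha,w,u)$. Put $\Gamma=48\rho^2$, and let $B$ be sufficiently large. Suppose that there is a $(j,\rho,\alpha,w,u)$-configuration with $|\mathcal K|\ge4$. Then there is a configuration with sets $\mathcal K'$ and $S'$ in place of $\mathcal K$ and $S$, where $|\mathcal K'|\ge|\mathcal K|/4$ and $|S'|\le|S|+w/2$, whose parameters are either
$$\Bigl(j,\ \rho-\tfrac14,\ \bigl(2-\tfrac1{2\rho}\bigr)\alpha,\ \tfrac w\Gamma,\ u\Bigr) \tag{2}$$
or
$$\Bigl(j+1,\ 24\rho^2,\ \tfrac{\alpha}{12\rho},\ \tfrac w\Gamma,\ u+\Gamma^{C_2+2}\alpha\Bigr). \tag{3}$$

*Proof.* Put
$$\delta=\frac\alpha{12\rho},\qquad\lambda=\frac{4\rho\alpha}w,\qquad\theta=p^{-(2\rho-1)\alpha B}.$$
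Let $\mathcal C=\bigcap_k\mathcal Z_k$, pick $k_0\in\mathcal K$, and let $\mathcal A=\mathcal A_{k_0}^S$.

*Step 1: choosing a slice.* The fraction of pairs $(x,h)\in\Sigma\times\mathcal A$ with $x,x+h\in\mathcal C$ is the mean square of $\operatorname{den}(\mathcal C\mid x+\mathcal A)$ over $x\in\Sigma$. This density vanishes outside $\mathcal Z_{k_0}$. By Cauchy–Schwarz, (C3) and (C4), the fraction is at least $\theta$.

For each $h\in\mathcal A$ we cut $\mathcal C\cap(\mathcal C-h)$ into pieces, as in the density-restoring partition of [20]. While the remaining set $\mathcal R$ has density at least $\theta/2$ in $\Sigma$, choose a slice $\Sigma'\subseteq\Sigma$, with fixed set $S'$, that maximizes
$$\operatorname{den}(\mathcal R\mid\Sigma')\,p^{-\lambda|S'\setminus S|B},$$
and remove the piece $\mathcal R\cap\Sigma'$. Maximality has three consequences:

- the piece has density at least $\theta/2$ in $\Sigma'$;
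- $|S'\setminus S|\le2\rho\alpha/\lambda=w/2$;
- passing from $\Sigma'$ to a $(w/\Gamma)$-subslice multiplies the density of the piece by at most $p^{\lambda wB/\Gamma}=p^{\delta B}$.

The pieces cover at least a fraction $\theta/2$ of $\Sigma\times\mathcal A$. So, for some $S'$, the pieces with fixed set $S'$ cover at least a fraction $2^{-N-1}\theta\ge p^{-2\rho\alpha B}$. At least this fraction of the pairs $(\Sigma',h)$, where $\Sigma'\subseteq\Sigma$ has fixed set $S'$, therefore carries a piece.

By averaging, fix such a slice $\Sigma'$ and a coset of $\mathcal A_{k_0}^{S'}$ in $\mathcal A$ with the following property. The set $\mathcal H$ of those $h$ in the coset for which $(\Sigma',h)$ carries a piece has density at least $p^{-2\rho\alpha B}$ in the coset. For $h\in\mathcal H$, call this piece $\mathcal C_h$.

*Step 2: choosing a subgroup.* Let $\nu=\Gamma^{-C_2-1}$. Among all subgroups $\mathcal A'\subseteq\mathcal A_{k_0}^{S'}$ and all $h_0$ in the chosen coset, maximize
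$$\operatorname{den}(\mathcal H\mid h_0+\mathcal A')\,[\mathcal A_{k_0}^{S'}:\mathcal A']^{-\nu}.$$
Let $\mathcal H'=\mathcal H\cap(h_0+\mathcal A')$, and let $\beta$ be its density in $h_0+\mathcal A'$. Then
$$\beta\ge p^{-2\rho\alpha B},\qquad\log[\mathcal A_{k_0}^{S'}:\mathcal A']\le\frac{2\rho\alpha B}\nu\le\Gamma^{C_2+2}\alpha B. \tag{4}$$
Put $\varepsilon=1/\Gamma$ and $d=4\rho\alpha B$, so that $\varepsilon d=\nu\varepsilon^{-C_2}d=\delta B$. By maximality, $\mathcal H'$ has density at most $\beta p^{\delta B}$ in every affine $\mathbb F_p$-subspace of $h_0+\mathcal A'$ of codimension at most $\varepsilon^{-C_2}d$.

*Step 3: choosing the translation.* For $k\in\mathcal K\setminus\{k_0\}$ define
$$\mathcal Z_k^+=\{x\in\Sigma:\operatorname{den}(\mathcal Z_k\mid x+\mathcal A')>p^{-(\alpha-\delta)B}\},\qquad\mathcal Z_k^-=\mathcal Z_k\setminus\mathcal Z_k^+ .$$
The set $\mathcal Z_k^+$ is invariant under $U+\mathcal A'+\mathcal A_k^S$. The mean of $\operatorname{den}(\mathcal Z_k\mid x+\mathcal A')$ over a $w$-subslice is an average of densities of $\mathcal Z_k$ in $w$-subslices. By (C3) and Markov's inequality,
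$$\operatorname{den}(\mathcal Z_k^+\mid\Sigma'')\le p^{-\delta B}\quad\text{for every $w$-subslice $\Sigma''$ of $\Sigma$}. \tag{5}$$

The set $\mathcal Z_k^-$ is invariant under $U+\mathcal A_k^S$, and it has density at most $p^{-(\alpha-\delta)B}$ in every coset of $\mathcal A'$. For $x_0\in\Sigma'$, apply Lemma 2 in the group $\mathcal A'$ to the three sets
$$(\mathcal Z_k^--x_0)\cap\mathcal A',\qquad(\mathcal Z_k^--x_0-h_0)\cap\mathcal A',\qquad\mathcal H'-h_0 .$$
Divide by $\beta$ and average over $x_0$. Since $p^{-d}/\beta\le p^{-2\alpha B}$ by (4), we get
$$\mathbb E_{h\in\mathcal H'}\operatorname{den}\bigl(\mathcal Z_k^-\cap(\mathcal Z_k^--h)\mid\Sigma'\bigr)\le17\,p^{-(2\alpha-4\delta)B}.$$
Summing over $k$, we find one $h\in\mathcal H'$ such that, for all $k\in\mathcal K\setminus\{k_0\}$,
$$\operatorname{den}\bigl(\mathcal Z_k^-\cap(\mathcal Z_k^--h)\mid\Sigma'\bigr)\le17K\,p^{-(2\alpha-4\delta)B}. \tag{6}$$

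*Step 4: the two outcomes.* For each $x\in\mathcal C_h$ and $k\in\mathcal K\setminus\{k_0\}$, at least one of the following holds:
$$\text{(i) }x\in\mathcal Z_k^-\cap(\mathcal Z_k^--h),\qquad\text{(ii) }x\in\mathcal Z_k^+,\qquad\text{(iii) }x+h\in\mathcal Z_k^+ .$$
By the pigeonhole principle, one of these alternatives holds for all $x\in\mathcal C'$ and all $k\in\mathcal K'$, for some $\mathcal C'\subseteq\mathcal C_h$ and $\mathcal K'\subseteq\mathcal K\setminus\{k_0\}$ with
$$|\mathcal C'|\ge\frac{|\mathcal C_h|}{3\cdot2^K},\qquad|\mathcal K'|\ge\frac{|\mathcal K|-1}3\ge\frac{|\mathcal K|}4 .$$
Note that $U\cap\mathcal V_{S'}$ satisfies (C1) for $S'$ with the same $\mathcal J$ and $u$. Indeed, intersecting the subgroup in (C1) with $\sum_{i\in\mathcal J}\mathcal A_i^{S'}$ does not increase its index.

Suppose that (i) holds. Apply Lemma 3 to $\mathcal C'\subseteq\Sigma'$, with $w/\Gamma$ in place of $w$ and with $U_k=(U\cap\mathcal V_{S'})+\mathcal A_k^{S'}$. By Step 1 we may take $\kappa=3\cdot2^Kp^{\delta B}$. The set in (6) is $U_k$-invariant and contains $\mathcal C'$, so we may take $\zeta$ to be the right side of (6).

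For large $B$, the new sets satisfy (C3) with exponent $2\alpha-6\delta=(2-\frac1{2\rho})\alpha$. Their intersection has density at least $\theta/(12\cdot2^K)$ in $\Sigma'$. This gives (C4) for large $B$, because
$$(\rho-\tfrac14)(2\alpha-6\delta)=(2\rho-1)\alpha+\tfrac32\delta .$$
We have obtained the parameters (2).

Suppose that (ii) or (iii) holds. Use the slice $\Sigma'$ or $\Sigma'+h$, respectively, and intersect the sets $\mathcal Z_k^+$, $k\in\mathcal K'$, with it. Replace $\mathcal J$ by $\mathcal J\cup\{k_0\}$ and $U$ by $(U\cap\mathcal V_{S'})+\mathcal A'$. Then (C1) follows from (4), (C2) from the invariance of $\mathcal Z_k^+$, and (C3), with exponent $\delta$, from (5). The intersection has density at least
$$\frac\theta{6\cdot2^K}\ge p^{-2\rho\alpha B}=p^{-24\rho^2\delta B}.$$
We have obtained the parameters (3). $\square$

### C. From a Delivery Scheme to a Configuration

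We first prove part 2 of the theorem. Let $N$ be large in terms of $q$ and $\gamma$, let $K\ge N^8$, and let $B$ be large in terms of all of these. Fix forms for which the conclusion of Lemma 1 holds. Suppose, for a contradiction, that $R^\star\le R:=\varphi(N)$.

*The demands.* Call file $n$ *good* for $(k,S)$ if $\dim(\mathcal L_{\{n\}}\cap\mathcal E_k^S)\le(1-a/2)B$. The spaces $\mathcal L_{\{n\}}$ are linearly independent, so these dimensions sum over $n$ to at most $(\gamma N+|S|)B$. If $|S|\le aN/4$, the fraction of files that are not good is therefore at most
$$\frac{1-3a/4}{1-a/2}\le1-\frac a4 .$$
Choose the demands independently and uniformly. For a given such $S$, Hoeffding's inequality shows that at least $aK/8$ users demand a good file, except with probability $\exp(-a^2K/32)$. Since $2^N\exp(-a^2K/32)<1$, we can fix demands for which this holds for all $S$ with $|S|\le aN/4$.

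*The dense set.* There are at most $2q^{RB}$ messages. Hence there is a set $\mathcal C_0\subseteq\mathcal V$ of density at least $q^{-RB}/4$ on which the message is constant and all users decode correctly.

Let $w_0=\sqrt N$ and $\lambda_0=a/(8(w_0+1))$. Choose a slice $\Sigma$, with fixed set $S$, that maximizes $\operatorname{den}(\mathcal C_0\mid\Sigma)p^{-\lambda_0|S|B}$, and put $\mathcal C=\mathcal C_0\cap\Sigma$. Then
$$\operatorname{den}(\mathcal C\mid\Sigma)\ge q^{-RB}/4,\qquad|S|\le(sR+1)/\lambda_0\le aN/4 .$$
Passing to a $(w_0+1)$-subslice multiplies the density of $\mathcal C$ by at most $p^{aB/8}$.

*The sparse sets.* By the choice of demands, there are a file $n$ and a set $\mathcal K$ of at least $aK/(8N)$ users $k$ who demand $n$ and for whom $n$ is good for $(k,S)$. In particular $n\notin S$. For $k\in\mathcal K$ let $U_k=\mathcal A_k^{S\cup\{n\}}$. Since $n$ is good, $U_k$ has index at least $q^{aB/2}$ in $\mathcal A_k^S$.

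Two libraries of $\mathcal C$ in the same coset of $\mathcal A_k^S$ give user $k$ the same cache and the same message. They therefore agree on $F_n$, and so lie in the same coset of $U_k$. Thus
$$\operatorname{den}(\mathcal C+U_k\mid\Sigma)\le q^{-aB/2}.$$
Lemma 3 gives $U_k$-invariant sets with density at most $p^{-aB/4}$ in every $(w_0+1)$-subslice. Their intersection has density at least $q^{-RB}/8\ge p^{-(sR+1)B}$ in $\Sigma$. Fix $F_n$ at a value that does not lower this density. With $\mathcal J=\emptyset$ and $U=\{0\}$, we obtain a configuration with parameters
$$\bigl(0,\ \rho_0,\ a/4,\ \sqrt N,\ 0\bigr),\qquad\rho_0=4(sR+1)/a .$$

### D. Iteration

Apply Lemma 4 repeatedly, and stop when $j=\ell$. Outcome (2) lowers $\rho$ by $1/4$. Outcome (3) raises $j$ by one and squares $24\rho$. So every step starts from
$$\rho\le\bar\rho:=(24\rho_0)^{2^{\ell-1}}.$$
Every configuration has $\rho\ge1$, so there are at most $t=4\ell\bar\rho$ steps. Only finitely many parameter tuples can occur, so one threshold on $B$ serves for all of them.

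If $c$ is small enough and $N$ is large, then $\bar\rho\le\log N/(48\ell\log\log N)$. Consequently
$$(48\bar\rho^2)^t\le N^{1/4},\qquad4^t=N^{o(1)},$$
where $o(1)$ refers to $N\to\infty$ with $q$ and $\gamma$ fixed. Every configuration in the sequence therefore satisfies
$$
\begin{aligned}
&|\mathcal K|\ge\frac{aK}{8N4^t}>N^6, &&|S|\le\frac{sR+1}{\lambda_0}+1+\sqrt N\le c_1N,\\
&\frac a4(12\bar\rho)^{-\ell}\le\alpha\le2^t, &&w\ge N^{1/4},\qquad u\le\ell\,2^t(48\bar\rho^2)^{C_2+2}=N^{o(1)}.
\end{aligned}
$$
In particular, Lemma 4 remains applicable until $j=\ell$ is reached.

Apply Lemma 1 to the last configuration. It gives $T\supseteq S$ with $|T\setminus S|\le C_1(u+1)\le w$. Since $|\mathcal K|>N^6$, some $k\in\mathcal K$ is not exceptional. Take $x\in\mathcal Z_k$, which exists by (C4). By (C2),
$$\operatorname{den}(\mathcal Z_k\mid x+\mathcal V_T)\ge q^{-2B/N}>p^{-\alpha B},$$
because $\alpha\ge N^{-o(1)}>2s/N$. This contradicts (C3), and proves part 2.

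For part 1, let $N'=\min(N,\lfloor K^{1/8}\rfloor)$ and consider demands in $[N']$. For each demand vector, fix the other files at values for which the success probability is still at least $1/2$. This gives a delivery of the same load for $1$-LinP with $N'$ files and the same $\gamma$. Part 2 applies to that system. When $\min(N,K)$ is large we have $\log N'\ge\frac19\log\min(N,K)$, so part 1 follows after adjusting $c$ and $N_0$. $\square$

## V. Proof of Lemma 1

Dimensions in this section are over $\mathbb F_q$. The union bound below is the usual one for random subspace designs [21]. Let $\mu(T)$ be the number of forms of one user whose set $\mathcal M$ is contained in $T$. Then
$$\dim\mathcal E_k^T\le|T|B+\mu([N])-\mu(T). \tag{7}$$
Put $e=B/N^2$ and $e'=2B/N\ge(N+1)e$.

*Regular users.* Fix a space $\mathcal G$ of forms, a user $k$, and $T\subseteq[N]$. Reveal the forms of user $k$ with $\mathcal M\not\subseteq T$ one at a time. The *current span* is spanned by $\mathcal G$, $\mathcal L_T$ and the forms already revealed. Call a form *unlucky* if it lies in the current span, although adding $\mathcal L_{\mathcal M}$ would raise the dimension of that span by more than $e$. Given the past, this has probability at most $q^{-e}$.

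Call $k$ *regular for $\mathcal G$* if, for every $T$, at most $e$ forms are unlucky. This fails with probability at most $2^{N+NB}q^{-e^2}$, independently for different users. There are at most $q^{N^2B^2}$ spaces $\mathcal G$. So the probability that some $\mathcal G$ has more than $N^6$ irregular users is at most
$$q^{N^2B^2}\,2^K\bigl(2^{N+NB}q^{-B^2/N^4}\bigr)^{N^6+1}=q^{-B^2/N^4+O(B)}.$$
With probability tending to one, each $k$ is also regular for all the spaces $\mathcal L_T\cap\bigcap_{j\in\mathcal J}\mathcal E_j^S$ with $k\notin\mathcal J$. Indeed, these spaces are independent of the forms of user $k$, and their number does not depend on $B$. We assume both properties from now on.

*A rank bound.* Fix $S$ and $\mathcal G\supseteq\mathcal L_S$. For $T\supseteq S$ define
$$\Phi(T)=\dim(\mathcal G\cap\mathcal L_T)-|T|B+\mu(T)-\mu(S).$$
Let $T^*$ maximize $\Phi$, so that $\Phi(T^*)\ge\Phi(S)=0$. Equivalently, $T^*$ minimizes $\dim(\mathcal G+\mathcal L_T)-\mu(T)$.

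Let $k$ be regular for $\mathcal G$. Start from $T=S$, and add a file to $T$ as long as some file raises $\dim(\mathcal G+\mathcal E_k+\mathcal L_T)$ by at most $e$. The total increase is at most $Ne$. For the final $T$, every form with $\mathcal M\not\subseteq T$ either enlarges the current span or is unlucky. Using also the minimality of $T^*$, we get
$$\dim(\mathcal G+\mathcal E_k)\ge\dim(\mathcal G+\mathcal L_{T^*})+\mu([N])-\mu(T^*)-e'.$$
Combining this with (7), first for $S$ and then for $T^*$, gives
$$\dim(\mathcal G\cap\mathcal E_k^S)\le|S|B+\Phi(T^*)+e', \tag{8}$$
$$\dim\bigl((\mathcal G+\mathcal L_{T^*})\cap\mathcal E_k^{T^*}\bigr)\le|T^*|B+e'. \tag{9}$$

*Intersections of caches.* Since $(\ell+1)a>1$, we can choose $c_1\in(0,1)$ so small that $a'=1-\gamma/(1-c_1)$ satisfies $(\ell+1)a'>1$. Also $\ell a'\le1$. Let $|S|\le c_1N$. The convexity of $t\mapsto\binom tm$ gives, for $T\supseteq S$,
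$$\mu(T)-\mu(S)\le\frac{|T\setminus S|}{N-|S|}\,\mu([N])\le(1-a')|T\setminus S|B .$$
Hence
$$\Phi(T)\le\dim(\mathcal G\cap\mathcal L_T)-|S|B-a'|T\setminus S|B. \tag{10}$$
We claim that, for all $T\supseteq S$ and all sets $\mathcal J$ of $j\le\ell$ users,
$$\dim\Bigl(\mathcal L_T\cap\bigcap_{i\in\mathcal J}\mathcal E_i^S\Bigr)\le|S|B+(1-ja')|T\setminus S|B+je'. \tag{11}$$
This is clear for $j=0$. Assume it for some $j<\ell$, and let $\mathcal G$ be the space on the left. Apply (11) to the set $T\cap T^*$ and insert the result in (10). Since $1-(j+1)a'\ge0$, this gives
$$\Phi(T^*)\le(1-(j+1)a')|T\setminus S|B+je'.$$
Now (8) proves (11) for $j+1$.

*Conclusion.* Let $U$ and $\mathcal J$ be as in the lemma. Every $\mathbb F_p$-linear form is the trace of an $\mathbb F_q$-linear form. Hence $U$ contains an $\mathbb F_q$-subspace $U_0$ of codimension at most $uB$ in $\sum_{j\in\mathcal J}\mathcal A_j^S$. The space $\mathcal G=U_0^\perp$ contains $\bigcap_{j\in\mathcal J}\mathcal E_j^S$ with codimension at most $uB$. By (10) and (11),
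$$0\le\Phi(T^*)\le uB+\ell e'-\bigl((\ell+1)a'-1\bigr)|T^*\setminus S|B .$$
So $|T^*\setminus S|\le C_1(u+1)$ for a suitable $C_1$.

The annihilator of $\mathcal V_{T^*}\cap(U_0+\mathcal A_k^S)$ is $\mathcal L_{T^*}+(\mathcal G\cap\mathcal E_k^S)$, which is contained in the space in (9). For every user $k$ that is regular for $\mathcal G$, the index of $\mathcal V_{T^*}\cap(U+\mathcal A_k^S)$ in $\mathcal V_{T^*}$ is thus at most $q^{e'}$. $\square$

## VI. Proof of Lemma 2

In this section $G$ is a finite vector space over $\mathbb F_p$, and implied constants depend only on $p$. The recursion below is a polarization process [22]. The $p\times p$ array is adapted from [13]. The idea of iterating sums and fibers, in order to use PFR when the doubling is not small, is due to Cohen and Zakharov [23]. The last step is the sifting argument of Kelley and Meka [17].

### A. Preliminary Results

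For $G$-valued random variables let $\operatorname{dist}(X;Y)=H(X'-Y')-\frac12H(X)-\frac12H(Y)$, where $X'$ and $Y'$ are independent copies of $X$ and $Y$. We use two known results.

- **Entropic PFR** [13, Theorem 1.3]. For any $X,Y$ there is a subgroup $G_0$ such that a uniform element $U$ of $G_0$ satisfies $\operatorname{dist}(X;U)=O(\operatorname{dist}(X;Y))$.
- **Entropic Balog–Szemerédi–Gowers lemma** [12, Lemma A.2]. For jointly distributed $X,Y$ and $Z=X+Y$,
$$\sum_z\Pr[Z=z]\operatorname{dist}\bigl((X\mid Z=z);(Y\mid Z=z)\bigr)\le3I(X;Y)+2H(Z)-H(X)-H(Y).$$

The *deficiency* of $Y$ given $\Omega$ is $D(Y\mid\Omega)=n-H(Y\mid\Omega)$, where $n$ is the dimension of the space in which $Y$ takes values. It is nonnegative and obeys the chain rule. It does not decrease under further conditioning, and it does not increase under surjective linear maps.

A *source* is a pair $\mathsf Y=(Y,\Omega)$ of finitely valued random variables with $Y\in G$. We call $\Omega$ its side information. For a space $W$ of linear forms on $G$, let $Y_W$ be the list of their values at $Y$. Put
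$$D_W(\mathsf Y)=\dim W-H(Y_W\mid\Omega),\qquad D(\mathsf Y)=D(Y\mid\Omega).$$
We need two constructions.

*Children.* Take $p$ independent copies $(Y_j,\Omega_j)$, $0\le j<p$, of $\mathsf Y$. Put $Y_j'=Y_j-Y_0$ for $1\le j<p$, and $Y_p'=Y_0$. For $j\in[p]$, the child $\mathsf Y_j$ is $Y_j'$ with side information $Y_1',\dots,Y_{j-1}',\Omega_0,\dots,\Omega_{p-1}$. By the chain rule,
$$\frac1p\sum_{j=1}^pD(\mathsf Y_j)=D(\mathsf Y). \tag{12}$$
We also define
$$\tau(\mathsf Y)=D(Y_1',\dots,Y_{p-1}'\mid\Omega_0,\dots,\Omega_{p-1})\le pD(\mathsf Y).$$

*Spread sources.* Take independent copies $(Y_{c,i},\Omega_{c,i})$ of $\mathsf Y$, for $c\in\mathbb F_p\setminus\{0\}$ and $i\in[r]$. The source $\mathsf Y^{[r]}$ is $Y_{1,1}$, with side information consisting of all the $\Omega_{c,i}$ and all differences among the variables $cY_{c,i}$. By the chain rule, $D(\mathsf Y^{[r]})\le prD(\mathsf Y)$.

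Call $\mathsf Y$ *$(\lambda,r)$-spread* if $D_W(\mathsf Y^{[r]})\le\lambda\dim W$ for every $W$. This condition becomes stronger as $r$ grows. Moreover,
$$\mathsf Y\text{ is $(\lambda,pr)$-spread}\ \Longrightarrow\ \text{every child of $\mathsf Y$ is $(\lambda,r)$-spread}. \tag{13}$$
Indeed, $\mathsf Y_p^{[r]}$ and $\mathsf Y^{[pr]}$ have equivalent side information. For $j<p$, revealing all $Y_i$ with $i\ne j$ in each copy of $\mathsf Y_j$ shows that $D_W(\mathsf Y_j^{[r]})\le D_W(\mathsf Y^{[r]})$.

### B. Growth of $\tau$ for Spread Sources

**Lemma 5.** There is $C_3\ge1$, depending only on $p$, such that for $0<\eta\le1/2$ every $(\eta^p,p)$-spread source satisfies
$$\frac1p\sum_{j=1}^p\tau(\mathsf Y_j)\ge\Bigl(1+\frac1{C_3}\Bigr)\tau(\mathsf Y)-\eta D(\mathsf Y).$$

*Proof.* Take an array of independent copies $(Y_{ij},\Omega_{ij})$, $i,j\in\mathbb F_p$. *Row $i$* consists of the pairs with first index $i$. Let $\boldsymbol\Omega$ be the list of all $\Omega_{ij}$. Let $Q$ consist of $\boldsymbol\Omega$ and the class of $(Y_{ij})$ modulo the arrays $(g_0+ig_1+jg_2)$ with $g_0,g_1,g_2\in G$. Put
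$$J_1=Y_{10}-Y_{00},\qquad J_2=Y_{01}-Y_{10},\qquad J_3=J_1+J_2=Y_{01}-Y_{00}.$$
An affine bijection of the index set $\mathbb F_p^2$ preserves the law of the array and the information in $Q$. Such bijections permute the three indices $00,10,01$ arbitrarily. Hence the three entropies $H(J_i\mid Q)$ are equal. The three quantities $I(J_i;J_{i'}\mid Q)$, $i\ne i'$, also have a common value, which we call $\iota$.

*Step 1: the increment of $\tau$ controls $\iota$.* Form $Y_{i1}',\dots,Y_{ip}'$ from row $i$ as in the definition of the children, and let $\Lambda_j=(Y_{ij}'-Y_{0j}')_{i\ne0}$. The list $(\Lambda_1,\dots,\Lambda_p)$ is an invertible linear image of $(Y_{ij}-Y_{0j})_{i\ne0,\,j\in\mathbb F_p}$. The columns of the array are independent, so this list has deficiency $p\tau(\mathsf Y)$ given $\boldsymbol\Omega$.

Expand this deficiency by the chain rule. In the $j$-th term, enlarge the conditioning from $\Lambda_{<j}$ to $Y'_{<j}=(Y'_{ij'})_{i\in\mathbb F_p,\,j'<j}$. The term becomes $\tau(\mathsf Y_j)$. Keeping only the increase of the last term gives
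$$\sum_j\tau(\mathsf Y_j)-p\tau(\mathsf Y)\ge I(\Lambda_p;Y'_{<p}\mid\Lambda_{<p},\boldsymbol\Omega).$$
Now $Q$ is equivalent to $(\Lambda_{<p},\boldsymbol\Omega,Q_1,Q_2)$, where
$$Q_1=(Y_{i0}-Y_{00}-iJ_1)_i,\qquad Q_2=(Y_{0j}-Y_{00}-jJ_3)_j .$$
The pair $(J_1,Q_1)$ is a function of $\Lambda_p$, and $(J_3,Q_2)$ is a function of $Y'_{<p}$. By data processing and the chain rule,
$$\sum_j\tau(\mathsf Y_j)-p\tau(\mathsf Y)\ge I(J_1;J_3\mid Q)=\iota. \tag{14}$$

*Step 2: a random subspace.* The pair $(J_3,Q)$ determines all differences within row $0$. The $j$-th term in the chain rule for $\tau(\mathsf Y)$ equals $D(J_1\mid Y'_{01},\dots,Y'_{0,j-1},\boldsymbol\Omega)$. Hence
$$\tau(\mathsf Y)\le(p-1)D(J_1\mid J_3,Q). \tag{15}$$

Apply the Balog–Szemerédi–Gowers lemma to $J_1,J_2$ for each value of $Q$. The laws of $J_1$ and $J_2$ given $(J_3,Q)$ then have mean distance at most $3\iota$. For each value of $(J_3,Q)$, PFR gives a subgroup $G_0$. Let $W=G_0^\perp$.

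For any $X$, and for $U$ uniform on $G_0$,
$$\operatorname{dist}(X;U)=H(X_W)+\tfrac12\bigl(\dim G_0-H(X)\bigr),\qquad H(X)\le\dim G_0+H(X_W).$$
So both $H(X_W)$ and $\dim G_0-H(X)$ are at most $2\operatorname{dist}(X;U)$. Averaging shows that $W$, which is a function of $(J_3,Q)$, satisfies
$$H\bigl((J_1)_W\mid J_3,Q\bigr)=O(\iota),\qquad\mathbb E\dim W\ge D(J_1\mid J_3,Q)-O(\iota). \tag{16}$$

*Step 3: removing the dependence on one row.* Fix $i\in\mathbb F_p$. Let $\xi_i$ consist of the $\Omega_{i'j}$ with $i'\ne i$, and of all differences among the variables $Y_{i'j}/(i'-i)$ with $i'\ne i$. The pair $(Y_{i+1,0},\xi_i)$ is a copy of $\mathsf Y^{[p]}$ and is independent of row $i$.

Knowing $(J_3,Q)$ and row $i$ is the same as knowing $\xi_i$ and row $i$. Indeed, both amount to knowing $\boldsymbol\Omega$ and the array $(Y_{i'j})$ up to addition of an array $((i'-i)g)$ with $g\in G$. Such an addition shifts both $J_1$ and $Y_{i+1,0}$ by $g$, so their difference is known.

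For a space $X$ of forms, let $h_i(X)$ be the entropy of $(Y_{i+1,0})_X$ under its conditional law given the value of $\xi_i$. The random function $h_i$ does not depend on row $i$. By (16) and the preceding paragraph, $\mathbb Eh_i(W)=O(\iota)$.

Let $W_i$ maximize $\dim X-2h_i(X)$, with ties broken by a fixed rule. Comparison with $X=\{0\}$ gives $\dim W_i\le2(\dim W_i-h_i(W_i))$. Hence
$$\mathbb E\dim W_i\le2D(\mathsf Y^{[p]})\le2p^2D(\mathsf Y). \tag{17}$$
Comparison with $X=W_i+W$, together with the subadditivity of $h_i$, gives $\dim W-\dim(W\cap W_i)\le2h_i(W)$. Therefore
$$\mathbb E\dim\Bigl(W\cap\bigcap_iW_i\Bigr)\ge\mathbb E\dim W-O(\iota). \tag{18}$$

*Step 4: a deterministic subspace.* Let $\mathbb E_i$ denote expectation over row $i$ alone. Put $X_0=W_0$. For $i=1,\dots,p-1$, let $X_i$ maximize
$$\mathbb E_i\dim(X_{i-1}\cap X)-\eta\dim X,$$
again with a fixed rule for ties. Then $X_i$ depends only on the rows with index greater than $i$, so $X^*=X_{p-1}$ is deterministic. Comparison with $X=\{0\}$, and (17), give
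$$\dim X^*\le2p^2\eta^{1-p}D(\mathsf Y).$$
Since $W_i$ does not depend on row $i$, we may also compare with $X=X_i+W_i$. This gives
$$\mathbb E_i\bigl[\dim(X_{i-1}\cap(X_i+W_i))-\dim(X_{i-1}\cap X_i)\bigr]\le\eta\dim W_i .$$
The bracket bounds the dimension lost when any subspace of $X_{i-1}\cap W_i$ is intersected with $X_i$. Intersect the space in (18) with $X_1,\dots,X_{p-1}$ in turn. By (17),
$$\mathbb E\dim(W\cap X^*)\ge\mathbb E\dim W-O(\iota+\eta D(\mathsf Y)).$$

On the other hand, both $h_0(X)$ and $\dim X-h_0(X)$ are monotone in $X$. Hence $\dim(W\cap X^*)\le h_0(W)+\dim X^*-h_0(X^*)$. Because $\mathsf Y$ is $(\eta^p,p)$-spread,
$$\mathbb E\dim(W\cap X^*)\le O(\iota)+\eta^p\dim X^*=O(\iota+\eta D(\mathsf Y)).$$
With (15) and (16), these two estimates give $\tau(\mathsf Y)=O(\iota+\eta D(\mathsf Y))$. The lemma now follows from (14). $\square$

### C. Differences of Dense Sets

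**Lemma 6.** There is $C_4\ge1$, depending only on $p$, with the following property. Let $0<\eta\le1/2$, and let $\mathcal X_1,\mathcal X_2\subseteq G$ have densities at least $p^{-d}$. Suppose that $\mathcal P\subseteq G$ contains $x_1-x_2$ for at least half of the pairs $(x_1,x_2)\in\mathcal X_1\times\mathcal X_2$. Then $\mathcal P$ has density at least $\frac14p^{-C_4\eta d}$ in some affine subspace of codimension at most $\eta^{-C_4}d$.

*Proof.* Let $\Omega$ be uniform on $\{1,2\}$ and let $Y$ be uniform on $\mathcal X_\Omega$. Then $D(\mathsf Y)\le d$. Let $t$ be the least integer with $(1+1/C_3)^t\ge p/\eta$, and let $r=p^t$, so that $r\le\eta^{-O(1)}$.

Choose $W^*$ to maximize $D_W(\mathsf Y^{[r]})-\eta^p\dim W$, and put $G'=(W^*)^\perp$. Comparison with $W=\{0\}$ shows that $G'$ has codimension at most $\eta^{-p}prd\le\eta^{-O(1)}d$.

Fix a linear projection of $G$ onto $G'$. Let $\mathsf Y'$ be the source on $G'$ given by the projection of $Y$, with side information $(\Omega,Y_{W^*})$. Then $D(\mathsf Y')\le d$. The side information of $(\mathsf Y')^{[r]}$ is equivalent to that of $\mathsf Y^{[r]}$ together with $(Y_{1,1})_{W^*}$. So, for $W\supseteq W^*$,
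$$D_{W/W^*}\bigl((\mathsf Y')^{[r]}\bigr)=D_W(\mathsf Y^{[r]})-D_{W^*}(\mathsf Y^{[r]})\le\eta^p\dim(W/W^*).$$
Thus $\mathsf Y'$ is $(\eta^p,p^t)$-spread.

Let $\tau_i$ be the average of $\tau$ over the $p^i$ descendants of $\mathsf Y'$ at depth $i$. By (12), their average deficiency is at most $d$. By (13), Lemma 5 applies to all of them when $i<t$. It gives
$$\tau_{i+1}-C_3\eta d\ge(1+1/C_3)(\tau_i-C_3\eta d).$$
Since $\tau_t\le pd$, we conclude that $\tau(\mathsf Y')=\tau_0\le(C_3+1)\eta d$.

Let $x_1,x_2$ be independent and uniform on $\mathcal X_1,\mathcal X_2$. The quantity $\tau(\mathsf Y')$ is at least the deficiency of the difference of two copies of $\mathsf Y'$. With probability $1/4$ these copies come from $\mathcal X_1$ and $\mathcal X_2$, in that order. Hence
$$H(x_1-x_2\mid x_1+G',\,x_2+G')\ge\dim G'-4(C_3+1)\eta d .$$
Let $\sigma'$ be the largest density of $\mathcal P$ in a coset of $G'$. Revealing whether $x_1-x_2\in\mathcal P$ shows that the left side is at most $\log2+\dim G'+\frac12\log\sigma'$. Therefore $\sigma'\ge\frac14p^{-8(C_3+1)\eta d}$. $\square$

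### D. Completion of the Proof

Let $P$ be the probability in Lemma 2. We may assume that $P>p^{-d}$. Let $r=\lceil2/\varepsilon\rceil$, and define
$$f(y)=\Pr_x[x\in\mathcal X,\ y-x\in\mathcal H],\qquad L=\bigl(\mathbb E_yf(y)^r\bigr)^{1/r},\qquad\mathcal P=\{f\ge L/4\}.$$
We have $P=\mathbb E_y\mathbf 1_{\mathcal Y}(y)f(y)$, so both $L$ and $\operatorname{den}(\mathcal Y)$ exceed $p^{-d}$. Hölder's inequality gives
$$P\le\operatorname{den}(\mathcal Y)^{1-1/r}L\le p^{\varepsilon d/2}\operatorname{den}(\mathcal Y)\,L. \tag{19}$$

For independent uniform $t_1,\dots,t_r\in\mathbb F_p^n$, put
$$\mathcal X_1=\{v:v+t_i\in\mathcal H\text{ for all }i\},\qquad\mathcal X_2=\{v:-v-t_i\in\mathcal X\text{ for all }i\}.$$
A given pair $(v_1,v_2)$ lies in $\mathcal X_1\times\mathcal X_2$ with probability $f(v_1-v_2)^r$. So the quantity
$$\mathbb E_{v_1,v_2}\,\mathbf 1_{\mathcal X_1}(v_1)\mathbf 1_{\mathcal X_2}(v_2)\bigl(1-2\cdot\mathbf 1[v_1-v_2\notin\mathcal P]\bigr)$$
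has mean at least $(1-2\cdot4^{-r})L^r\ge p^{-2rd}$. Fix $t_1,\dots,t_r$ for which it is at least $p^{-2rd}$. Then $\mathcal X_1$ and $\mathcal X_2$ have densities at least $p^{-2rd}$, and more than half of their pairs have difference in $\mathcal P$.

Apply Lemma 6 with $2rd$ in place of $d$ and with $\eta=\varepsilon/(4C_4r)$. For a suitable $C_2$, it gives an affine subspace $\mathcal U$ of codimension at most $\varepsilon^{-C_2}d$ with $\operatorname{den}(\mathcal P\mid\mathcal U)\ge\frac14p^{-\varepsilon d/2}$. Hence
$$\frac L{16}\,p^{-\varepsilon d/2}\le\mathbb E_{y\in\mathcal U}f(y)=\mathbb E_x\mathbf 1_{\mathcal X}(x)\operatorname{den}(\mathcal H\mid\mathcal U-x)\le\operatorname{den}(\mathcal X)\,\sigma .$$
Together with (19), this proves Lemma 2. $\square$

## VII. Conclusion

Over a fixed field, with long files and a fixed memory ratio, the load of $1$-LinP grows without bound with $\min(N,K)$, whatever the delivery scheme. The same is true of every $m$-LinP when $K\ge N^8$. The example of Section III-A shows that the loss can be avoided by drawing the random combinations separately on short blocks.

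Two questions remain. Our lower bound grows at most logarithmically, whereas the load of the scheme of [9] grows linearly, so the true order of growth is open. It is also open whether the condition $K\ge N^8$ can be removed for $m\ge2$.
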